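\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{natbib}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{booktabs}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\SetKwInput{KwInput}{Input}
\SetKwInput{KwOutput}{Output}

\newcommand\A{\mathcal{A}}
\newcommand\E{\mathbb{E}}
\newcommand\I{\mathbb{I}}
\newcommand\X{\mathcal{X}}
\newcommand\HH{\mathcal{H}}
\newcommand\hh{\mathbf{h}}
\newcommand\ld{\mathtt{LD}}

\title{A Short Proof of the Mistake Lower Bound\\ for Private Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Differential privacy (DP) forces the number of mistakes of an online learner to grow with the time horizon $T$. Li, Wang, and Ye proved a lower bound of $\Omega(\ld(\HH)\log T/\varepsilon)$ for every non-trivial hypothesis class $\HH$, where $\ld(\HH)$ is its Littlestone dimension. In this work, we give a short proof of their theorem over its entire range of parameters. We first describe an explicit random data stream, obtained from one random path in a binary search tree over the rounds. We then show that a learner with few mistakes would reveal the turns of this path more accurately than privacy permits. The analysis uses only group privacy and Jensen's inequality. It also shows that, for constant $\varepsilon$, $\Omega(\log T)$ mistakes occur with probability $1/2-o(1)$, which answers a question of the same authors.
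\end{abstract}

\section{Introduction}

Many learning systems are updated continually on personal data, and each model they release may expose the people who supplied that data. Differential privacy (DP)~\citep{dwork2006calibrating,dwork2006our} controls this risk by asking that no single example have much influence on the whole sequence of released models.

This protection has a price. Without privacy, a class $\HH$ can be learned online with at most $\ld(\HH)$ mistakes, however long the stream is~\citep{littlestone1988learning}. The private learner of~\citet{golowich2021littlestone} has a mistake bound that grows as $\log T$, and \citet{sanyal2022open} asked whether growth with $T$ is necessary. \citet{li2024limits} showed that it is: unless $\HH$ is a single hypothesis or a pair of complementary ones, every private learner makes $\Omega(\ld(\HH)\log T/\varepsilon)$ mistakes.

Their proof has several layers. It builds many streams from the prediction probabilities of the given learner, and finds rounds that tell these streams apart. It then runs $360$ copies of the learner, identifies the stream by a randomized binary search, and ends with a packing argument. We show that one fixed distribution and one inequality suffice.

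\subsection{Main Results}

\paragraph*{A short proof of the general lower bound.} We reprove Theorems 4.3 and 4.4 of~\citet{li2024limits} under the same assumptions (Theorems~\ref{thm:logT} and~\ref{thm:LD} below). In particular, the learner may be improper, the adversary is oblivious, $\delta$ may be as large as $\varepsilon/T$, and $\varepsilon$ may be polynomially small or arbitrarily large. The complete proof is in Appendices~\ref{app:lemma} and~\ref{app:theorems}. Table~\ref{tab:compare} compares it with the original.

\paragraph*{A lower bound with constant probability.} \citet{li2024limits} asked whether $o(\log T)$ mistakes are achievable if the learner only has to succeed with probability, say, $0.99$. The inequality behind our proof shows that they are not (Theorem~\ref{thm:prob}).

\begin{table}[ht]
\caption{Ingredients of the two proofs}
\label{tab:compare}
\centering
\small
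\begin{tabular}{lll}
\toprule
 & \citet{li2024limits} & This work\\
\midrule
Hard input & many streams, tailored to the learner & one explicit distribution\\
Rounds examined & found by a pigeonhole argument & the nodes of a random path\\
Runs of the learner & $360$, with composition and tail bounds & one\\
Final step & decoding, packing, two cases for $\delta$ & group privacy, Jensen's inequality\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}

Logarithmic lower bounds were first proved by~\citet{cohen2024lower} for point functions over a domain that grows with $T$, and by~\citet{dmitriev2024growth} for learners whose output on an uninformative stream is concentrated. Both works halve the time interval repeatedly, choosing each half according to the learner. To our knowledge, the only previous proof of the general bound is that of~\citet{li2024limits}. From these works we take the use of a dummy example. From the last one we also take the idea of a binary search over time, and the concatenation of phases along a shattered tree.

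The construction closest to ours is due to~\citet{sanyal2026private}. It has a uniformly random label, a random recursion on intervals that does not depend on the learner, and insertions made with a tunable probability. We use all three devices. That work recurses on thirds, inserts examples \emph{before} the interval it recurses into, and analyzes two coupled variance recursions. Its bound has order $(\log T)^{2/3}$ and tolerates much larger $\delta$, but does not imply the $\log T$ bound. Our examples come \emph{after} the interval we recurse into, and this order is essential to our argument.

The score in our analysis also has precedents. That fixed predictions cannot anticipate a random path is the standard observation behind non-private lower bounds for randomized learners (see, e.g.,~\citep{ben2009agnostic}). Our exponential moment plays the role of the success probability of the randomized search in~\citep{li2024limits}, and averaging it over paths takes the place of packing. Related tree decoders and exponential scores appear in lower bounds for private counting~\citep{ghazi2023trees,bairaktari2026binary,harrison2026tight}. Our main new step is to put the informative examples exactly on rounds that the binary search visits. The mistake bound then controls the score directly, and nothing has to be constructed from the learner.

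\section{Preliminaries}

\paragraph*{Notation.} A data stream $S$ is a sequence of examples from $\X\times\{0,1\}$, and $S[t]=(x_t,y_t)$ is its $t$-th entry. The full output of an algorithm $\A$ on $S$ is $\A(S)$. The indicator of an event is written $\I[\cdot]$.

\subsection{Online Learning}

In round $t\in[T]$, an online learner outputs a hypothesis $h_t\in\{0,1\}^\X$, which is a function of its internal randomness and of $S[1],\dots,S[t-1]$. It makes a mistake if $h_t(x_t)\ne y_t$. A stream is \emph{realizable} by $\HH\subseteq\{0,1\}^\X$ if some member of $\HH$ is consistent with all its entries. The \emph{mistake bound} against oblivious adversaries is the supremum, over fixed realizable streams, of the expected number of mistakes. To bound it from below, we may draw a realizable stream at random, independently of the learner's randomness.

\begin{definition}[Littlestone Dimension]
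Take a complete binary tree with $d$ levels and a point of $\X$ at each node. A string $(y_1,\dots,y_d)\in\{0,1\}^d$ selects points $x_1,\dots,x_d$ by starting at the root and going left on $0$ and right on $1$. The tree is \emph{shattered} by $\HH$ if $(x_1,y_1),\dots,(x_d,y_d)$ is realizable for every string. The largest such $d$ is $\ld(\HH)$.
\end{definition}

\begin{definition}[Non-complementary Hypotheses]
Two hypotheses are \emph{non-complementary} if they agree at some point and disagree at another.
\end{definition}

\subsection{Differential Privacy}

\begin{definition}[Differential Privacy]
An algorithm $\A$ is $(\varepsilon,\delta)$-differentially private if $\Pr[\A(S)\in O]\le e^\varepsilon\Pr[\A(S')\in O]+\delta$ for all events $O$ and all streams $S,S'$ that differ in one entry.
\end{definition}

We assume $\varepsilon>0$ throughout, and use privacy only in the following standard form.

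\begin{fact}[Group Privacy]
\label{fact:group}
Let $\A$ be $(\varepsilon,\delta)$-differentially private, let $S$ and $S'$ differ in at most $k$ entries, and let $g$ be a measurable function with values in $[0,B]$. Then
\[
e^{-k\varepsilon}\,\E[g(\A(S))]\le \E[g(\A(S'))]+B\delta/\varepsilon.
\]
\end{fact}

Indeed, applying the definition $k$ times gives $\Pr[\A(S)\in O]\le e^{k\varepsilon}(\Pr[\A(S')\in O]+\delta/\varepsilon)$, because $\sum_{i=0}^{k-1}e^{i\varepsilon}\le e^{k\varepsilon}/\varepsilon$. Now take $O=\{g>s\}$ and integrate over $s\in[0,B]$.

\section{A Lower Bound from One Random Path}
\label{sec:lower}

In this section, we describe the hard distribution and state what it yields. Section~\ref{sec:logT} shows that learning one label costs $\Omega(\log T/\varepsilon)$ mistakes, and Section~\ref{sec:LD} repeats the construction along a shattered tree.

\subsection{A Lower Bound for One Unknown Label}
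\label{sec:logT}

Two non-complementary hypotheses provide a \emph{dummy} example $z_0$ consistent with both, and a point $u$ where they disagree. Let $y$ be a random bit. Every stream made of $z_0$ and the \emph{informative} example $(u,y)$ is realizable.

We first explain the idea when $\varepsilon$ is a small constant and $T=2^n-1$. Arrange the rounds in a complete binary search tree, and walk down from the root by $n$ fair coin flips, counting a final turn at the leaf. Present $(u,y)$ in the rounds where the walk turns left, and $z_0$ in all other rounds. In a search tree, \emph{every right turn is at an earlier round than every left turn}. For example, when $T=7$ the walk may turn left at $4$, right at $2$, and left at $3$. The informative rounds are then $3$ and $4$.

Now try to read the coins from the learner's output, by guessing ``left'' at round $t$ if and only if $h_t(u)=y$. At a left turn, the guess is correct unless the learner makes a mistake. At a right turn, the learner has seen only dummies, so the guess is correct with probability $1/2$. An accurate learner thus lets us guess about $3n/4$ coins on average. On the all-dummy stream, however, the output is independent of the coins, and guessing a $2/3$ fraction of them has probability $e^{-\Omega(n)}$. The two streams differ in at most $n$ entries, so group privacy allows this probability to grow by a factor of only about $e^{\varepsilon n}$. This is too little, and the learner must make $\Omega(n)$ mistakes.

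For general $\varepsilon$, we let each left turn contribute $1/(8\varepsilon)$ informative examples on average. Each node becomes a block of $b$ rounds, and each of these rounds is used with probability $q$. Algorithm~\ref{alg:stream} gives the details.

\begin{algorithm}[!ht]
\DontPrintSemicolon
\KwInput{depth $n$; privacy parameter $\varepsilon$; dummy example $z_0$; point $u$}
\KwOutput{a label $y$ and a data stream $S$}
$b\gets\lceil 1/(8\varepsilon)\rceil$, $q\gets 1/(8\varepsilon b)$, $N\gets(2^n-1)b$\;
Cut $[N]$ into consecutive blocks of length $b$. Make them the nodes of a complete binary tree with $n$ levels, so that each block comes after its left subtree and before its right subtree\;
Independently draw uniform $y\in\{0,1\}$, uniform $\sigma\in\{\pm1\}^n$, and $\xi_1,\dots,\xi_N\sim\mathrm{Bernoulli}(q)$\;
Let $v_1$ be the root. For $j<n$, let $v_{j+1}$ be the left child of $v_j$ if $\sigma_j=+1$, and the right child otherwise\;
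$S[t]\gets(u,y)$ if $\xi_t=1$ and $t\in v_j$ for some $j$ with $\sigma_j=+1$; otherwise $S[t]\gets z_0$\;
\Return{$y$ and $S$}
\caption{The hard distribution}
\label{alg:stream}
\end{algorithm}

\begin{lemma}
\label{lem:path}
Let $n\ge32$ and $\delta\le\varepsilon/2^n$. On the stream drawn by Algorithm~\ref{alg:stream}, every $(\varepsilon,\delta)$-differentially private online learner makes at least $n/(256\varepsilon)$ mistakes in expectation.
\end{lemma}

Taking $n$ proportional to $\log T$ gives the first theorem.

\begin{theorem}[{\citealp[Theorem 4.3]{li2024limits}}]
\label{thm:logT}
Fix $c\in(0,1)$, and let $\HH$ contain two non-complementary hypotheses. If $\varepsilon\ge\ln T/T^{1-c}$ and $\delta\le\varepsilon/T$, then every $(\varepsilon,\delta)$-differentially private online learner for $\HH$ has mistake bound $\Omega(\log T/\varepsilon)$ against oblivious adversaries.
\end{theorem}

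\subsection{Repeating Along a Shattered Tree}
\label{sec:LD}

We use the root of a shattered tree as the dummy, and run Algorithm~\ref{alg:stream} once for each remaining level. The label drawn in one phase selects the point for the next, which keeps the stream realizable. The resulting distribution still does not depend on the learner.

\begin{theorem}[{\citealp[Theorem 4.4]{li2024limits}}]
\label{thm:LD}
Fix $c_1\in(0,1)$ and $c_2>0$, and let $\HH$ contain two non-complementary hypotheses. If $T>\ld(\HH)^{1+c_2}$, $\varepsilon\ge\ln T/T^{(1-c_1)c_2/(1+c_2)}$, and $\delta\le\varepsilon/T$, then every $(\varepsilon,\delta)$-differentially private online learner for $\HH$ has mistake bound $\Omega(\ld(\HH)\log T/\varepsilon)$ against oblivious adversaries.
\end{theorem}

The hidden constants in the two theorems depend only on $c$ and on $c_1,c_2$, respectively.

\subsection{Mistakes with Constant Probability}

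A bound in expectation could in principle be caused by rare runs with very many mistakes. Replacing Jensen's inequality with Markov's in our proof, and controlling the fluctuations of the adversary's coins, rules this out.

\begin{theorem}
\label{thm:prob}
In the setting of Theorem~\ref{thm:logT}, suppose also that $\varepsilon=O(1)$. Then there is a fixed realizable stream on which the learner makes $\Omega(\log T/\varepsilon)$ mistakes with probability at least $1/2-O(1/\log T)$.
\end{theorem}

The constant $1/2$ cannot be increased in general. When $|\HH|=2$, a learner that commits to a random member of $\HH$ is perfectly private, and makes no mistakes with probability at least $1/2$.

\section{Discussion}

We have shown that one explicit distribution accounts for the general lower bound on private online learning. We close with the limits of the argument.

\paragraph*{Larger values of $\delta$.} Lemma~\ref{lem:path} needs $n\le\log_2(\varepsilon/\delta)$. For constant $\varepsilon$ and $\delta=1/\log T$, it therefore gives only $\Omega(\log\log T)$, as does the original proof. The bound of~\citet{sanyal2026private} is stronger in that regime, and we do not narrow the gap between it and the $O(\log T)$ upper bound.

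\paragraph*{Other adversaries.} Our stream is random but not i.i.d., so it says nothing about stochastic adversaries. \citet{li2024limits} also separate pure from approximate DP against adaptive adversaries. That result has an independent proof, which we have not revisited.

\appendix

\section{Proofs from Section~\ref{sec:lower}}

\subsection{Proof of Lemma~\ref{lem:path}}
\label{app:lemma}

\begin{proof}
Let $K$ be the number of informative examples in $S$, and let $M$ be the number of mistakes that the learner $\A$ makes on them. Since $qb=1/(8\varepsilon)$, we have $\E[\varepsilon K]=n/16$. For an output sequence $\hh=(h_1,\dots,h_N)$, let $r_j$ be the fraction of rounds $t\in v_j$ with $h_t(u)\ne y$, and define the score
\[
Z(\hh)=\sum_{j=1}^n\sigma_j\left(\frac12-r_j\right)\le\frac n2.
\]

We first compute the mean score on $S$. Condition on $\sigma$, and suppose $\sigma_j=-1$. Every block $v_i$ with $\sigma_i=+1$ comes after $v_j$: if $i<j$ then $v_j$ is in the left subtree of $v_i$, and if $i>j$ then $v_i$ is in the right subtree of $v_j$. So $\A$ sees only $z_0$ until the end of $v_j$. Its outputs in $v_j$ are independent of $y$, and $r_j$ has mean $1/2$. Suppose instead that $\sigma_j=+1$. As $\xi_t$ is independent of $(h_t,y)$, block $v_j$ contributes $qb\,\E[r_j\mid\sigma]$ to $\E[M\mid\sigma]$. There are $n/2$ such indices on average, so
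\begin{equation}
\label{eq:mean}
\E[Z(\A(S))]=\frac n4-8\varepsilon\,\E[M].
\end{equation}

Next, fix any $\hh$ and $y$. Then $r_j\in[0,1]$ is determined by $\sigma_1,\dots,\sigma_{j-1}$. Averaging over $\sigma_n,\dots,\sigma_1$ in turn gives $\E_\sigma[e^{Z(\hh)}]\le\cosh(1/2)^n\le e^{n/8}$. The output of $\A$ on the all-dummy stream $S_0$ is independent of $(y,\sigma)$, and hence $\E[e^{Z(\A(S_0))}]\le e^{n/8}$.

Finally, for each fixed $(y,\sigma,\xi)$, apply Fact~\ref{fact:group} to $S$ and $S_0$ with $g=e^Z$, $k=K$, and $B=e^{n/2}$. Averaging, and using $\delta/\varepsilon\le2^{-n}$, we obtain
\begin{equation}
\label{eq:moment}
\E\left[e^{Z(\A(S))-\varepsilon K}\right]\le e^{n/8}+e^{n/2}\,2^{-n}\le 2e^{n/8}.
\end{equation}
By Jensen's inequality and~\eqref{eq:mean},
\[
\frac n4-8\varepsilon\,\E[M]-\frac n{16}\le\frac n8+\ln2.
\]
Thus $8\varepsilon\,\E[M]\ge n/16-\ln 2\ge n/32$.
\end{proof}

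\subsection{Proofs of Theorems~\ref{thm:logT} and~\ref{thm:LD}}
\label{app:theorems}

Lemma~\ref{lem:path} applies to any window of $N$ consecutive rounds that follows a fixed prefix. Indeed, hard-wiring the prefix and reporting only the outputs in the window gives an $(\varepsilon,\delta)$-differentially private online learner, and later examples do not affect these outputs.

We may also assume that $T$ exceeds a constant depending on $c$, or on $c_1,c_2$, so that $\ln T\ge1$ and $n\ge32$ below. For smaller $T$ the assumptions make the claimed bounds $O(1)$, and presenting $(u,y)$ in the first round already costs $1/2$ in expectation.

\begin{proof}[Proof of Theorem~\ref{thm:logT}]
Let $n=\lfloor c\log_2T\rfloor$. Since $\lceil x/8\rceil\le x$ for $x\ge1$, we have $b\le T^{1-c}$. Hence $2^nb\le T$ and $\delta\le\varepsilon/2^n$. Run Algorithm~\ref{alg:stream} with the $z_0$ and $u$ given by the non-complementary pair, and pad the stream with $z_0$. The stream is realizable, and Lemma~\ref{lem:path} gives $n/(256\varepsilon)=\Omega(\log T/\varepsilon)$ expected mistakes.
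\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:LD}]
Let $d=\max\{1,\ld(\HH)-1\}\ge\ld(\HH)/2$. There is an example $z_0$ such that the members of $\HH$ consistent with $z_0$ shatter a tree with $d$ levels. If $\ld(\HH)=1$, the non-complementary pair provides it. Otherwise, take a deepest shattered tree, let $z_0$ be its root with label $0$, and keep the left subtree.

Let $\gamma=c_2/(1+c_2)$ and $n=\lfloor c_1\gamma\log_2T\rfloor$. The assumptions give $d\le T^{1-\gamma}$ and $b\le T^{(1-c_1)\gamma}$, so $d\,2^nb\le T$ and $\delta\le\varepsilon/2^n$.

Starting at the root of the $d$-level tree, repeat the following $d$ times. Run Algorithm~\ref{alg:stream} with fresh randomness, taking $u$ to be the point at the current node. Append the resulting stream, and descend according to its label $y$. At the end, pad with $z_0$ to length $T$. The whole stream is realizable because the tree is shattered. Conditioned on the adversary's randomness in earlier phases, each phase follows a fixed prefix, so Lemma~\ref{lem:path} applies to it. The expected number of mistakes is therefore at least $dn/(256\varepsilon)=\Omega(\ld(\HH)\log T/\varepsilon)$.
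\end{proof}

\subsection{Proof of Theorem~\ref{thm:prob}}

\begin{proof}
Use the stream from the proof of Theorem~\ref{thm:logT} and the notation of Appendix~\ref{app:lemma}. Write $Z=Z(\A(S))=R+L/2-F$, where
\[
R=\sum_{j:\sigma_j=-1}\left(r_j-\frac12\right),\qquad L=|\{j:\sigma_j=+1\}|,\qquad F=\sum_{j:\sigma_j=+1}r_j.
\]
Let $s=n/96$, and consider four events.
\begin{enumerate}
\item $R\ge0$. Flipping $y$ while fixing all other randomness leaves the outputs in the blocks with $\sigma_j=-1$ unchanged, and so negates $R$. Hence this event has probability at least $1/2$.
\item $Z-\varepsilon K\le n/8+s$. By~\eqref{eq:moment} and Markov's inequality, this fails with probability at most $2e^{-s}$.
\item $L/2-\varepsilon K\ge3n/16-s$. The left side is distributed as a sum of $n$ independent copies of $\I[\sigma_1=+1](1/2-\varepsilon W)$, where $W\sim\mathrm{Binomial}(b,q)$ is independent of $\sigma_1$. Each copy has mean $3/16$ and variance at most $1+\varepsilon$. By Chebyshev's inequality, the event fails with probability $O(1/n)$.
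\item $8\varepsilon M\ge F-s$. We have $8\varepsilon M-F=8\varepsilon\sum_t(\xi_t-q)\,\I[h_t(u)\ne y]$, where $t$ ranges over the blocks with $\sigma_j=+1$. Given $(y,\sigma)$, the summands are martingale differences in time order. So this quantity has mean $0$ and variance at most $64\varepsilon^2nbq=8\varepsilon n$, and the event fails with probability $O(1/n)$.
\end{enumerate}
All four hold with probability at least $1/2-O(1/n)$, in which case
\[
8\varepsilon M\ge F-s=R+\left(\frac L2-\varepsilon K\right)-(Z-\varepsilon K)-s\ge\frac n{16}-3s=\frac n{32}.
\]
By averaging, $M\ge n/(256\varepsilon)$ holds with at least this probability on some fixed stream in the support.
\end{proof}

\end{document}
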